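# Sharp Error Rates for Noiseless Tensor Completion Using the Spectral (k, p)-Support Norm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Wei, Wang, Wang and Feng complete a low-Tucker-rank tensor by minimizing the spectral $(k,p)$-support norm of its square reshaping. Their error bound depends on the spectrum and is infinite when $k$ exceeds the rank of the reshaping. For noiseless observations, $k\ge2$ and $1<p<\infty$, we determine the worst-case error of their estimator up to constant factors. The result holds when the sample size $N$ exceeds the degrees of freedom of the reshaping by a cubed logarithm and the sampling ratio is small enough. Let $q=p/(p-1)$. The mean squared error decays as $1/N$ if $p\le2$, but only as $N^{-q/2}$ if $p>2$. The slow rate is also typical. For Tucker tensors with Gaussian factors, fixed rank, fixed $k$ above the rank of the reshaping, polynomial oversampling and a vanishing sampling ratio, we find the exact exponent of the error. The error is polynomially larger than with the same number of Gaussian measurements, because it accumulates on a few large rows and columns.

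**INDEX TERMS** Tensor completion, square deal, spectral $(k,p)$-support norm, lower bound, exact recovery.

## I. INTRODUCTION

Tensor completion asks for the missing entries of a partially observed array of low rank. A standard convex approach reshapes the array into a nearly square matrix and minimizes its nuclear norm [2]. Wei *et al.* [1] replace the nuclear norm with the spectral $(k,p)$-support norm [3], whose two parameters are meant to fit the decay of the spectrum. This paper studies how the error depends on these parameters.

Consider a $K$-th order tensor of side $d$, with Tucker rank at most $(r,\dots,r)$ and entries bounded by $\alpha$. Suppose that $N$ entries are sampled. Put

$$h=\lfloor K/2\rfloor,\quad m=d^{K-h},\quad n=d^h,\quad D=mn,\quad R=r^h,\quad \rho=N/m .$$

The square reshaping is an $m\times n$ matrix of rank at most $R$, with $\rho$ samples per row on average. Without noise, [1, Lemma 3 and Th. 2] bound the mean squared error (MSE) by a constant times

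$$\alpha^2(A+R)\,\frac{\log D}{\rho}. \tag{1}$$

Here $A$ depends on the singular values. It is unbounded for every $k\ge2$ and $p>1$, and its denominator vanishes when $k$ exceeds the rank. Since the rank is usually unknown, one would like to know whether $A$ can be removed.

We show that it can be removed exactly when $p\le2$. Let $1/p+1/q=1$ and

$$\mathcal R=\begin{cases}\min\Big\{1,\ \dfrac R\rho+\dfrac{k^{2/q}R^{1-2/q}}{\rho}\Big\},&1<p\le2,\\[3mm] \min\Big\{1,\ \dfrac R\rho+\dfrac{k}{\rho^{q/2}}\Big\},&2\le p<\infty .\end{cases} \tag{2}$$

All results below concern noiseless observations.

- **Worst case (Theorems 1 and 2).** For $2\le k\le n$ and $Rm\log^3D\le N\le D$, the MSE is $O(\alpha^2\mathcal R)$. A matching lower bound holds if $N/D$ is below a small constant and, when $p<2$, below a small multiple of $(R/k)^{1-2/q}$.
- **Exact recovery (Theorem 3).** Fix $k$ and the rank, let $\rho$ grow polynomially in $d$, and let $N=o(D)$. A well-conditioned, non-spiky tensor well inside the $\ell_\infty$ constraint is recovered exactly if and only if $k$ is at most the rank of its reshaping.
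- **Random tensors (Theorem 4).** In the same regime, take a Tucker tensor with Gaussian factors and let $k$ exceed that rank. The MSE is then $d^{o(1)}\min\{\rho^{-q/2},n\rho^{-q}\}$. With $N$ Gaussian measurements it is $O(\rho^{-q})$.

For example, the spectral $k$-support norm ($p=2$) with $k$ too large by one has error about $\rho^{-1}$ from sampled entries, and $O(\rho^{-2})$ from Gaussian measurements.

The lower bounds exploit the following effect. Shrinking the unobserved part of a column lowers the leading singular values to first order. It also creates small singular values, but when $k$ exceeds the rank these are charged only to order $p$. Shrinking pays most on the largest columns, so the estimator makes large errors on a few of them.

§II gives notations and related work, and §III states the problem. Deterministic properties of the norm are proved in §IV. The worst case is treated in §V, and well-conditioned and random tensors in §VI. §VII concludes.

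## II. NOTATIONS AND RELATED WORK

### A. NOTATIONS AND PRELIMINARIES

Throughout, $K\ge2$ and $1<p<\infty$. For $m\times n$ matrices we use the normalized quantities

$$\langle X,Y\rangle=\frac1D\sum_{ij}X_{ij}Y_{ij},\qquad |X|_1=\frac1D\sum_{ij}|X_{ij}|,\qquad |X|_2^2=\langle X,X\rangle,$$

and $\|X\|_\infty=\max_{ij}|X_{ij}|$. The *amplitude* of a row or column is the root mean square of its entries.

By the singular values $s_1(X)\ge s_2(X)\ge\cdots$ we mean those of $X/\sqrt D$. The nuclear norm $|X|_*$, the operator norm $|X|_{\rm op}$ and the spectral $(k,p)$-support norm $|X|_{(k,p)}$ are computed from them. The last is the dual of the norm $(\sum_{l\le k}s_l(Y)^q)^{1/q}$ [3]. Hence

$$\Phi(X):=\frac1p|X|_{(k,p)}^p=\max_Y\Big\{\langle X,Y\rangle-\frac1q\sum_{l\le k}s_l(Y)^q\Big\}. \tag{3}$$

On matrices of rank at most $k$, this norm equals the Schatten-$p$ norm.

Let $M=L^*_\diamond$ be the square reshaping of the unknown tensor $\mathcal L^*$, and let $R_0\le R$ be its rank. Write

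$$M=USV^\top,\qquad U^\top U=mI,\qquad V^\top V=nI,\qquad S=\mathrm{diag}(s_1,\dots,s_{R_0}).$$

The *leverages* are the squared lengths of the rows $U_i$ and $V_j$. They have average $R_0$ on each side. Define

$$\Delta_\perp=(I-UU^\top/m)\,\Delta\,(I-VV^\top/n),\qquad P_T\Delta=\Delta-\Delta_\perp,\qquad \tau=|\Delta_\perp|_* .$$

Since $P_T\Delta$ has rank at most $2R_0$,

$$|\Delta|_*\le\tau+\sqrt{2R_0}\,|\Delta|_2. \tag{4}$$

The letters $c,C$ denote positive constants that may change from line to line. In §V they depend only on $K$ and $p$. We use two published inequalities, stated for the ordinary operator norm.

**(T1)** [15, Cor. 3.12 and Rem. 3.13, applied to the symmetric dilation]. Let an $m\times n$ matrix $Z$ have independent centered entries bounded by $b$. Suppose that the variances in each row and each column sum to at most $v^2$. Then $\mathbb P(\|Z\|>5v+u)\le(m+n)e^{-cu^2/b^2}$.

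**(T2)** [16, Th. 1.1]. Let $Y$ be a sum of independent positive semidefinite $j\times j$ matrices, each of norm at most $b$. If $\mathbb EY\preceq\mu I$ and $0<\eta\le1$, then $\mathbb P(\|Y\|>(1+\eta)\mu)\le je^{-\eta^2\mu/(3b)}$. If $\mathbb EY=\mu I$, then $\mathbb P(\lambda_{\min}(Y)<\mu/2)\le je^{-\mu/(8b)}$.

### B. RELATED WORK

#### 1) NUCLEAR NORM AND SQUARE DEAL

Exact completion of incoherent matrices goes back to [5]; see [6], [7] for recent order-optimal sample sizes. Under an entrywise bound alone, the nuclear norm has MSE of order at most $\alpha^2R\log D/\rho$ [8], [9]. Liu and Weng [10] remove the logarithm under a mild condition on the sample size. The square reshaping is due to Mu *et al.* [2].

#### 2) SPECTRAL (k, p)-SUPPORT NORM

The norm was introduced in [3], extending the $k$-support norm of [11]. Bound (1) follows the Gaussian width approach of Gunasekar *et al.* [4], whose width estimate for $p=2$ has the same dependence on the spectrum. Chen and Banerjee [12] treat $p=2$ under sub-Gaussian measurements. Grussler and Giselsson [13] give particular completion problems on which such norms beat the nuclear norm. We know of no earlier matching upper and lower error bounds for this family under entry sampling.

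#### 3) BORROWED IDEAS

Symmetrization and contraction are used here as in [8], [9], and the decomposition by $P_T$ is from [5]. Controlling a dual certificate through its largest row and column norms follows Chen [14]. Removing logarithms by sharp matrix concentration follows [10].

Krahmer and Stöger [18] showed, for the nuclear norm with adversarial noise, that completion can be less stable than recovery from Gaussian measurements. The fact that a few heavy rows can determine the norm of a random matrix is familiar from sparse random graphs [19].

## III. PROBLEM FORMULATION

### A. THE OBSERVATION MODEL

*Assumption 1 (Noiseless Uniform Sampling):* $N$ positions are drawn independently and uniformly, and the corresponding entries of $\mathcal L^*$ are observed exactly.

This is the model of [1] with $\varsigma=0$. We always have $m\le N\le D$.

### B. THE ESTIMATOR

The tolerance $2\varsigma\sqrt N$ of [1] is now zero. Their estimator (13), after reshaping, is

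$$\hat L\in\operatorname{argmin}\big\{\Phi(L):\ \|L\|_\infty\le\alpha,\ L=M\text{ at the observed positions}\big\}. \tag{5}$$

Put $\Delta=\hat L-M$, so that the MSE is $|\Delta|_2^2$. All our conclusions hold for every minimizer.

We pass to independent observations in the usual way. Stop one infinite sequence of draws at Poisson times with means $(1\pm N^{-1/4})N$. This gives sets $\Omega_\pm$ that contain each position independently with probabilities $\theta_\pm=1-\exp(-(1\pm N^{-1/4})N/D)$. With probability at least $1-C/D$, the observed set lies between $\Omega_-$ and $\Omega_+$. In that case $\Delta$ vanishes on $\Omega_-$, and any matrix that agrees with $M$ on $\Omega_+$ fits the data.

Accordingly, $\Omega$ will mean $\Omega_-$ in statements about the error and $\Omega_+$ in constructions of feasible points. We write $\theta=N/D=\rho/n$ in place of $\theta_\pm$. This changes only constants, and only factors $1+o(1)$ when $N=o(D)$.

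Let $P_\Omega$ set the entries outside $\Omega$ to zero, and put $Z(F)=F-\theta^{-1}P_\Omega F$. Then $\langle F,\Delta\rangle=\langle Z(F),\Delta\rangle$. If $F$ is fixed and all its amplitudes are at most $B$, then (T1) gives, with probability at least $1-1/D$,

$$|Z(F)|_{\rm op}\le C\Big(\frac B{\sqrt\rho}+\frac{\|F\|_\infty\sqrt{\log D}}{\rho}\Big). \tag{6}$$

Let $Z_0$ have independent entries $\pm1/\theta$ with uniform signs on $\Omega$, and zeros elsewhere. Symmetrization and contraction [17, Lemma 6.3 and Th. 4.12] give, for any bounded set $\mathcal S$ of matrices and any $j\ge1$,

$$\mathbb E\sup_{X\in\mathcal S}\big|\,|X|_1-\theta^{-1}|P_\Omega X|_1\big|^j\le4^j\,\mathbb E\sup_{X\in\mathcal S}|\langle Z_0,X\rangle|^j. \tag{7}$$

## IV. GEOMETRY OF THE NORM

### A. LOWER BOUNDS ON THE OBJECTIVE

Define

$$E_\gamma=U\,\mathrm{diag}\big(\max(s_l,\gamma)^{p-1}\big)V^\top,\qquad E=E_0=US^{p-1}V^\top .$$

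Let $\gamma_0\ge0$ be the largest solution of $\sum_l\min(s_l,\gamma)=k\gamma$. When $k>R_0$, put

$$\kappa=k-R_0,\qquad t=\kappa\rho^{-q/2}.$$

*Lemma 1:* For every matrix $\Delta$ and every $\gamma\ge\gamma_0$,

$$\Phi(M+\Delta)-\Phi(M)\ge\langle E_\gamma,\Delta\rangle+\gamma^{p-1}\big(\tau-k(\gamma-\gamma_0)\big). \tag{8}$$

If $k>R_0$ and $0\le y\le s_{R_0}^{p-1}$, then

$$\Phi(M+\Delta)-\Phi(M)\ge\langle E,\Delta\rangle+y\tau-\kappa y^q/q. \tag{9}$$

*Proof:* Assign weights $w_l\in(0,1]$ with sum at most $k$ to the nonzero singular values of a matrix $X$. For every $Y$ we have $\sum_lw_ls_l(Y)^q\le\sum_{l\le k}s_l(Y)^q$. The inequalities of von Neumann and Hölder therefore give

$$|X|_{(k,p)}^p\le\sum_ls_l(X)^pw_l^{1-p}. \tag{10}$$

Let $W$ be obtained from $\Delta_\perp$ by replacing its nonzero singular values with $1$. Taking $Y=E_\gamma+\gamma^{p-1}W$ in (3) gives, for any $\gamma\ge0$,

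$$\Phi(M+\Delta)\ge\varphi(\gamma)+\langle E_\gamma,\Delta\rangle+\gamma^{p-1}\tau,$$

where

$$\varphi(\gamma)=\sum_ls_l\max(s_l,\gamma)^{p-1}-\frac1q\Big(k\gamma^p+\sum_l(s_l^p-\gamma^p)_+\Big).$$

If $k>R_0$ and $\gamma\le s_{R_0}$, then $\varphi(\gamma)=\Phi(M)-\kappa\gamma^p/q$. This proves (9).

At $\gamma=\gamma_0$, the expression in large parentheses equals the first sum, so $\varphi(\gamma_0)$ is $1/p$ times that sum. Apply (10) with $w_l=\min(1,s_l/\gamma_0)$. If $\gamma_0=0$, then $R_0<k$ and we take $w_l=1$. In both cases $\Phi(M)\le\varphi(\gamma_0)$. For $\gamma>\gamma_0$,

$$\varphi'(\gamma)=(p-1)\gamma^{p-2}\Big(\sum_l\min(s_l,\gamma)-k\gamma\Big)\ge-(p-1)\gamma^{p-2}k(\gamma-\gamma_0).$$

Integration gives $\varphi(\gamma)\ge\Phi(M)-k(\gamma-\gamma_0)\gamma^{p-1}$, which proves (8). □

### B. SHRINKING A SET OF COLUMNS

*Lemma 2:* If $\operatorname{rank}X\le n'$, then

$$|X|_{(k,p)}^p\le\begin{cases}\min(k,n')^{1-p}\,(n'|X|_2^2)^{p/2},&p\le2,\\ k^{1-p}\,(n'|X|_2^2)^{p/2}+|X|_2^p,&p\ge2.\end{cases}$$

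*Proof:* We have $\langle X,Y\rangle\le|X|_2(\sum_{l\le n'}s_l(Y)^2)^{1/2}$. If $q\ge2$, the quadratic mean of the first $n'$ singular values of $Y$ is at most the $q$-th power mean of the first $\min(k,n')$. This gives the first case.

For the second, put $\nu=\sqrt{n'}|X|_2\ge|X|_*$ and use (10) with $w_l=\min(1,ks_l(X)/\nu)$. The result is at most $(\nu/k)^{p-1}\nu+\sum_ls_l(X)^p$. □

*Lemma 3:* Let $k>R_0$ and $c_0\le s_{R_0}\le s_1\le1/c_0$. Let $J$ be a set of $fn\ge\kappa$ columns on which $E$ has amplitude at least $\lambda>0$. Let $H$ consist of these columns of $E$, each rescaled to amplitude $1$, and of zeros elsewhere. Suppose that $|P_\Omega H|_2^2\le\theta'f$ with $\theta'\le1$.

There is $C_0=C_0(c_0,R_0,p)\ge1$ such that, for $0<a\le1/C_0$, the matrix $L=M-a(H-P_\Omega H)$ satisfies

$$\Phi(L)-\Phi(M)\le-(1-\theta')\lambda af+C_0a^2f+\frac{t^{1-p}}p\Big(\frac{\theta'}\theta\Big)^{p/2}(af)^p. \tag{11}$$

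*Proof:* Put $X=aP_\Omega H$. The columns of $M-aH$ lie in the span of $U$, so Weyl's inequality gives $s_{R_0+l}(L)\le s_l(X)$. Split the sum in von Neumann's inequality after $R_0$ terms and use (3). This gives

$$\Phi(L)\le\frac1p\sum_{l\le R_0}s_l(L)^p+\frac1p|X|_{(\kappa,p)}^p .$$

Apply Lemma 2 with $n'=fn$, and note that $\kappa^{1-p}\rho^{p/2}=t^{1-p}$. The second term is then at most $a^2f$ plus the last term of (11).

For the first term, let $\Gamma=L-M$ and $\Gamma_1=U^\top\Gamma V/D$. Projecting $L$ onto the span of $U$ on the left lowers each squared singular value by at most $|\Gamma|_2^2$. The same holds for a further projection onto the span of $V$ on the right. Hence

$$s_l(L)^2\le\sigma_l(S+\Gamma_1)^2+2|\Gamma|_2^2,$$

where $\sigma_l$ denotes ordinary singular values. The function $\frac1p\sum_l\sigma_l^p$ is smooth on invertible $R_0\times R_0$ matrices and has gradient $S^{p-1}$ at $S$. Also $\|\Gamma_1\|_{\rm F}\le|\Gamma|_2$. The first term is therefore at most $\Phi(M)+\langle E,\Gamma\rangle+C|\Gamma|_2^2$.

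Finally, $|\Gamma|_2^2\le a^2f$ and $-\langle E,\Gamma\rangle\ge a\lambda|H-P_\Omega H|_2^2\ge a\lambda(1-\theta')f$. □

## V. WORST-CASE PERFORMANCE OF THE ESTIMATOR

Let $\mathcal B$ be the class of tensors with Tucker rank at most $(r,\dots,r)$ and entries bounded by $\alpha$. In this section, Assumption 1 holds and

$$2\le k\le n,\qquad Rm\log^3D\le N\le D. \tag{12}$$

By homogeneity we take $\alpha=1$ in the proofs.

### A. UPPER BOUND

*Lemma 4:* There is an absolute constant $C_1\ge1$ such that each of the following holds with probability at least $1-1/D$.

(a) Every $\Delta$ vanishing on $\Omega$ satisfies $|\Delta|_1\le C_1|\Delta|_*/\sqrt\rho$.

(b) Let $F$ be a fixed matrix of rank at most $R$ with all amplitudes at most $B$. Every $\Delta$ vanishing on $\Omega$ with $\|\Delta\|_\infty\le2$ satisfies

$$|\langle F,\Delta\rangle|\le C_1B\big(|\Delta|_*/\sqrt\rho+R/\rho\big).$$

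*Proof:* (a) Use (7) for the unit ball of $|\cdot|_*$, with $j=\lceil\log D\rceil$. By (T1), $(\mathbb E|Z_0|_{\rm op}^j)^{1/j}\le C/\sqrt\rho$. Markov's inequality gives the claim.

(b) Let $\ell_i$ and $\ell'_j$ be the row and column leverages of $F$. By Cauchy–Schwarz, $|F_{ij}|\le B\sqrt{\min(\ell_i,\ell_j')}$. Let $F_2$ be the block of $F$ on which both leverages exceed $\rho/\log D$. It involves at most a fraction $g=R\log D/\rho$ of the rows and of the columns. Thus, by (12),

$$|F_2|_1\le Bg^{3/2}\le BR/\rho .$$

The matrix $F_1=F-F_2$ has entries bounded by $B\sqrt{\rho/\log D}$, so (6) gives $|Z(F_1)|_{\rm op}\le CB/\sqrt\rho$. Now use $\langle F,\Delta\rangle=\langle Z(F_1),\Delta\rangle+\langle F_2,\Delta\rangle$. □

**Theorem 1:** Under Assumption 1 and (12), for every $\mathcal L^*\in\mathcal B$, with probability at least $1-C/D$,

$$|\Delta|_2^2\le C\alpha^2\mathcal R .$$

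*Proof:* Put $x=|\Delta|_*/\sqrt\rho+R/\rho$. Lemma 4(a) gives $|\Delta|_2^2\le2|\Delta|_1\le Cx$. Also $|\Delta|_2^2\le4$, so it suffices to bound $x$.

Let $\gamma=\gamma_0+\beta$, where $\beta>0$ is a deterministic number chosen below. Put

$$F=E_\gamma-\gamma^{p-1}UV^\top=U\,\mathrm{diag}\big((s_l^{p-1}-\gamma^{p-1})_+\big)V^\top .$$

Since $\Phi(\hat L)\le\Phi(M)$, inequality (8) implies

$$\tau\le k\beta+\sqrt R\,|\Delta|_2+\beta^{1-p}|\langle F,\Delta\rangle| .$$

Combining this with (4) and with $3\sqrt{R/\rho}\,|\Delta|_2\le x/2+CR/\rho$, we obtain

$$x\le\frac{CR}\rho+\frac2{\sqrt\rho}\Big(k\beta+\beta^{1-p}|\langle F,\Delta\rangle|\Big). \tag{13}$$

Row $i$ of $F$ has amplitude at most $\|U_iS^{p-1}\|$. The entrywise bound on $M$ gives $\|U_iS\|\le1$ and $s_1\le1$. The same statements hold for columns.

*Case $p\ge2$.* All amplitudes of $F$ are at most $1$. Set $B=1$ and $\zeta=0$.

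*Case $p<2$.* Let $\ell_i=\|U_i\|^2$. Hölder's inequality gives

$$\|U_iS^{p-1}\|\le\|U_iS\|^{p-1}\|U_i\|^{2-p}\le\ell_i^{1-p/2}.$$

Set $\ell=\rho(R/k)^{2/q}$, $B=\ell^{1-p/2}$ and $\zeta=R/\ell$. Remove from $F$ the rows and columns whose leverage in $M$ exceeds $\ell$. What remains has rank at most $R$ and amplitudes at most $B$. A removed row has amplitude at most $B\ell_i/\ell$, and likewise for columns. The removed part therefore has $|\cdot|_1$-norm at most $2B\zeta$.

In both cases, Lemma 4(b) gives $|\langle F,\Delta\rangle|\le C_2B(x+\zeta)$ with an absolute constant $C_2$. Choose $\beta^{p-1}=4C_2B/\sqrt\rho$. Then (13) yields

$$x\le C\big(R/\rho+\zeta+kB^{q-1}\rho^{-q/2}\big).$$

For $p\ge2$ this is the claim. For $p<2$ we have $B^{q-1}=\ell^{q/2-1}$, and each of the last two terms equals $k^{2/q}R^{1-2/q}/\rho$. □

### B. LOWER BOUND

**Theorem 2:** Let Assumption 1 and (12) hold, with $d\ge C$ and $N\le cD$.

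(a) There is $\mathcal L^*\in\mathcal B$ such that, with probability at least $1-C/D$, program (5) with *any* orthogonally invariant norm as its objective has $|\Delta|_2^2\ge c\alpha^2R/\rho$.

(b) If $p<2$, assume also that $N\le cD(R/k)^{1-2/q}$. There is $\mathcal L^*\in\mathcal B$ such that, with probability at least $1-C/D$, the estimator (5) has

$$|\Delta|_2^2\ge c\alpha^2\mathcal R .$$

*Proof:* We use two families of tensors.

*First family.* Let $r'\le r$ be a power of two, and let $d'\le d$ be a multiple of $r'$. Replace each entry of an $r'\times r'$ Hadamard matrix with a constant $\lfloor d/r'\rfloor\times(d'/r')$ block, and pad with zeros to get a $d\times d$ matrix $Q$. Take $M=Q^{\otimes h}$ for even $K$, and $M=\mathbf 1_d\otimes Q^{\otimes h}$ for odd $K$.

This is the reshaping of a tensor in $\mathcal B$. It has $R'=r'^h$ equal nonzero singular values and $n'=d'^h$ nonzero columns, and $|M|_2^2\ge2^{-h}n'/n$. Given any $n_0\ge R'$, we can choose $d'$ so that

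$$2^{-h}\min(n_0,n)\le n'\le\min(n_0,n).$$

The matrix $X=P_\Omega M$ is feasible and has rank at most $n'$. By Chernoff's inequality, $|X|_2^2\le2\theta|M|_2^2$ with probability at least $1-1/D$.

Suppose that, in the norm being minimized, $X$ is at most half as large as $M$. Then so is $\hat L$. Replacing the first $R'$ singular values of $\hat L$ with their mean, and the others with zero, does not increase the norm. That mean is therefore at most $s_1/2$. Von Neumann's inequality gives $\langle\hat L,M\rangle\le|M|_2^2/2$, and hence

$$|\Delta|_2^2\ge|M|_2^2/4\ge c\min(1,n_0/n). \tag{14}$$

We apply this with three choices of parameters.

1. Take $r/2<r'\le r$ and $n_0=R'/(8\theta)$. Then $|X|_*\le\sqrt{n'}|X|_2\le|M|_*/2$. By (6), $|X|_{\rm op}\le C\theta(s_1+\rho^{-1/2})$. Since $s_1\ge c\rho^{-1/2}$, this is at most $s_1/2$ for small $\theta$. So the singular values of $X$ are weakly majorized by those of $M/2$, and (14) holds for every orthogonally invariant norm. This proves (a), and also (b) when $p<2$ and $k\le R$.

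2. For $p<2$ and $k>R$, take the same $r'$ and $n_0=c_1R'^{\,1-2/q}k^{2/q}/\theta$, with $c_1$ small. The additional assumption gives $n_0\ge k$, so $n'\ge2^{-h}k$. Lemma 2 gives
$$|X|_{(k,p)}\le C\sqrt{c_1}\,R'^{\,1/2-1/q}|M|_2=C\sqrt{c_1}\,|M|_{(k,p)} .$$
Thus (14) completes (b) for $p<2$.

3. For $p\ge2$, take $r'=1$ and $n_0=c_1k^{2/q}/\theta$. Lemma 2 gives $|X|_{(k,p)}\le(\sqrt{2c_1}+\sqrt{2\theta})|M|_{(k,p)}$. Thus $|\Delta|_2^2\ge c\min(1,k^{2/q}/\rho)$, which proves (b) whenever $k\rho^{-q/2}$ is bounded below by a constant.

*Second family.* It remains to prove $|\Delta|_2^2\ge ct$ when $p\ge2$ and $t=(k-1)\rho^{-q/2}\le1/C_3$, for a large constant $C_3$. Since $q\le2$, we have $t\ge(k-1)/\rho\ge(k-1)/n$. Choose an integer $d'$ such that $f=(d'/d)^h$ lies in $[C_3t,2^hC_3t]$.

Let $\epsilon_0=1/(6C_1)$. Let $v\in\mathbb R^d$ have $d'$ entries equal to $1$ and the others equal to $\epsilon_0$. Take the rank-one tensor with reshaping

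$$M=\mathbf 1_m(v^{\otimes h})^\top .$$

Then $s_1\in[\epsilon_0^h,1]$, and $E=\lambda M$ with $\lambda=s_1^{p-2}\in[c,1]$. Let $J$ be the set of $fn$ columns on which $M$ equals $1$. All other entries are at most $\epsilon_0$.

Apply Lemma 3 with $\theta'=2\theta\le1/4$, which Chernoff's inequality permits, and with $a$ defined by $\sqrt2\,af=t(\lambda/3)^{q-1}$. Then $a\le1/C_3$, so $C_0a\le\lambda/4$ if $C_3$ is large. The matrix $L$ has entries in $[0,1]$ and is feasible. Therefore

$$\Phi(\hat L)-\Phi(M)\le-\frac{\lambda af}2+\frac{t^{1-p}}p(\sqrt2\,af)^p\le-\frac tq\Big(\frac\lambda3\Big)^q. \tag{15}$$

For the opposite bound, put $y=\lambda/(6\sqrt\rho)$, which is at most $s_1^{p-1}$ for large $d$. Splitting the columns into $J$ and its complement, and using Lemma 4(a) and (4), we get

$$|\langle E,\Delta\rangle|\le\lambda\sqrt f\,|\Delta|_2+\lambda\epsilon_0|\Delta|_1\le\sqrt f\,|\Delta|_2+y\big(\tau+\sqrt2\,|\Delta|_2\big).$$

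Now (9) gives

$$\Phi(\hat L)-\Phi(M)\ge-\big(\sqrt f+\rho^{-1/2}\big)|\Delta|_2-\frac tq\Big(\frac\lambda6\Big)^q .$$

Since $\sqrt f+\rho^{-1/2}\le C\sqrt t$, comparison with (15) gives $|\Delta|_2\ge c\sqrt t$. □

*Remark 1 (The Threshold $p=2$):* For $p\le2$ and under (12), the constant $A$ in (1) can be replaced with $k^{2/q}R^{1-2/q}$, and the logarithm can be dropped. For $p>2$, no bound of order $\mathrm{polylog}(d)/\rho$ holds uniformly over spectra. This fails already for $k=2$ and a rank-one tensor whose entries are all within a constant factor of each other.

*Remark 2 (The Nuclear Norm Case):* By Theorem 2(a), no orthogonally invariant norm of the square reshaping improves the worst-case rate of [1, Remark 3] by more than its logarithm.

## VI. PERFORMANCE ON WELL-CONDITIONED AND RANDOM TENSORS

We now let $d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one.

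*Assumption 2 (Well-Conditioned Tensors):* The parameters $K,k,p$ and $R_0\ge1$ are fixed, and for fixed $c,C>0$,

$$c\le s_{R_0}\le s_1\le C,\qquad 2\|M\|_\infty\le\alpha\le(\log d)^C,\qquad\rho\ge d^c,\qquad N=o(D).$$

Constants may now depend on all these fixed quantities. The symbol $\Lambda$ denotes a fixed power of $\log d$, which may change from line to line.

### A. EXACT RECOVERY AND THE MEAN ABSOLUTE ERROR

*Lemma 5:* Under Assumptions 1 and 2, w.h.p. every $\Delta$ vanishing on $\Omega$ satisfies

$$|\Delta|_1\le\Lambda\tau/\sqrt\rho,\qquad|\Delta|_2^2\le C\tau^2/\theta. \tag{16}$$

For a fixed $F$ with $\|F\|_\infty\le\Lambda$, w.h.p. every such $\Delta$ also satisfies

$$|\langle F,\Delta\rangle|\le|Z(F)|_{\rm op}\,\tau+\Lambda|\Delta|_1/\sqrt\rho. \tag{17}$$

*Proof:* We have $\|U_i\|,\|V_j\|\le\|M\|_\infty/s_{R_0}\le\Lambda$. So the orthogonal projection $P_T$, written as a $D\times D$ matrix, has diagonal entries at most $\Lambda/n$. The same bound then holds for all its entries and for the squared lengths of its rows. Bernstein's inequality gives $\mathbb E\|P_TZ\|_\infty\le\Lambda/\sqrt\rho$, both for $Z=Z_0$ and for $Z=Z(F)$. For every $\Delta$,

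$$|\langle Z,\Delta\rangle|\le|Z|_{\rm op}\,\tau+\|P_TZ\|_\infty|\Delta|_1 .$$

With Markov's inequality this proves (17).

Next apply (7) with $j=1$ to the set $\{X:|X_\perp|_*+|X|_1\le1\}$. By (T1) and the bound above, w.h.p. $|\Delta|_1\le\Lambda(\tau+|\Delta|_1)/\sqrt\rho$ for all $\Delta$ vanishing on $\Omega$. Since $\Lambda/\sqrt\rho\to0$, the first bound in (16) follows.

Finally, (T2) with $b=\Lambda/n$ and $\mu=\theta$ shows that w.h.p. $P_TP_\Omega P_T\succeq(\theta/2)P_T$. Thus

$$\frac\theta2|P_T\Delta|_2^2\le|P_\Omega P_T\Delta|_2^2=|P_\Omega\Delta_\perp|_2^2\le\tau^2,$$

which gives the second bound. □

*Lemma 6:* Let Assumptions 1 and 2 hold, with $k>R_0$. Suppose that, for some fixed $c>0$, a fraction $f\ge d^c\max(t,1/n)$ of the columns of $E$ have amplitude at least $\lambda\ge c$. Then w.h.p.

$$\Phi(\hat L)-\Phi(M)\le-(1-o(1))\,t\lambda^q/q .$$

*Proof:* Use Lemma 3 with $a=t\lambda^{q-1}/f$. Since $\lambda\le\|E\|_\infty\le\Lambda$, we have $a\le\Lambda d^{-c}$. Also $\|H\|_\infty\le\max_i\|U_i\|\le\Lambda$, so $L$ is feasible.

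The variance of $|P_\Omega H|_2^2$ is at most $\Lambda/(\theta m)=o(1)$ times its squared mean. We may therefore take $\theta'=(1+o(1))\theta$. The right side of (11) is then $-t\lambda^q(1-1/p+o(1))$. □

**Theorem 3:** Under Assumptions 1 and 2, the following hold w.h.p.

(a) If $k\le R_0$, then $\hat L=M$.

(b) If $k>R_0$, then

$$\Lambda^{-1}\rho^{-q/2}\le|\Delta|_1\le\Lambda\rho^{-q/2},\qquad|\Delta|_2^2\le\Lambda\min\{\rho^{-q/2},\,n\rho^{-q}\}.$$

(c) If $k>R_0$ and the sampled entries are replaced with $N$ exact measurements having independent standard Gaussian coefficients, then $|\Delta|_2^2\le C\rho^{-q}$.

*Proof:* (a) Here $s_{R_0}\le\gamma_0\le C$, so $\|E_{\gamma_0}\|_\infty\le\Lambda$. By (8) and (16), $0\ge(\gamma_0^{p-1}-\Lambda/\sqrt\rho)\tau$. Hence $\tau=0$, and then $\Delta=0$.

(b) By (16), $|\langle E,\Delta\rangle|\le y\tau/2$ for some $y=\Lambda/\sqrt\rho$. Inequality (9) gives $\tau\le2\kappa y^{q-1}$, so $\tau/\sqrt\rho\le\Lambda t$. The upper bounds follow from (16) and $|\Delta|_2^2\le2\alpha|\Delta|_1$.

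Since $|E|_2\ge c$ and $\|E\|_\infty\le\Lambda$, at least a fraction $1/\Lambda$ of the columns of $E$ have amplitude at least $|E|_2/2$. Lemma 6, together with (9) for $y=0$, gives $ct\le-\langle E,\Delta\rangle\le\Lambda|\Delta|_1$.

(c) The cone $\{X:|X|_*\le\sqrt\rho\,|X|_2/4\}$ meets the Euclidean unit sphere in a set of Gaussian width at most $(\sqrt\rho/4)\cdot2\sqrt m=\sqrt N/2$. By Gordon's theorem [20, Cor. 3.3], the kernel of the measurements misses such a set w.h.p. With (4), this gives $|\Delta|_2\le C\tau/\sqrt\rho$. Thus $|\langle E,\Delta\rangle|\le y\tau/2$ for some $y=C/\sqrt\rho$. As in (b), $\tau\le2\kappa y^{q-1}$, and so $|\Delta|_2\le C\rho^{-q/2}$. □

### B. RANDOM TUCKER TENSORS

If the error in Theorem 3(b) were spread evenly, the MSE would be about $\rho^{-q}$, as in (c). For the random model of [1, Eq. (31)], the upper bound in (b) is attained instead.

**Theorem 4:** Fix $K,r,k,p$ and a nonzero core $\mathcal C\in\mathbb R^{r\times\cdots\times r}$ whose square reshaping has rank $R_0<k$. Let

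$$\mathcal L^*=\mathcal C\times_1G_1\times_2\cdots\times_KG_K,$$

where the $d\times r$ factors have independent standard Gaussian entries. Let Assumption 1 hold, with $\alpha=2\|\mathcal L^*\|_\infty$, $\rho\ge d^c$ for some fixed $c>0$, and $N=o(D)$. For every $\varepsilon>0$, w.h.p.

$$d^{-\varepsilon}\le\frac{|\Delta|_2^2}{\min\{\rho^{-q/2},\,n\rho^{-q}\}}\le d^{\varepsilon}.$$

By conditioning, the same holds for a Gaussian core whenever $k>r^h$.

*Proof:* We have $G_l^\top G_l/d\to I$ in probability, and w.h.p. all rows of the factors have length $O(\sqrt{\log d})$. So Assumption 2 holds w.h.p., and Theorem 3(b) gives the upper bound.

For the lower bound, pass to a subsequence along which $\max(t,1/n)=d^{-u_0+o(1)}$ with $0<u_0\le h$. It suffices to show that $|\Delta|_2^2\ge t^2d^{u_0-3\delta}$ w.h.p., for each small fixed $\delta>0$.

*Step 1: the amplitudes of $E$.* Let $\Psi$ be the reshaped core with its ordinary singular values raised to the power $p-1$. Orthonormalizing the factors shows that column $(j_1,\dots,j_h)$ of $E$ has amplitude

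$$\|\Psi_d(g^1_{j_1}\otimes\cdots\otimes g^h_{j_h})\|,$$

where $g^l_j$ is row $j$ of $G_{K-h+l}$, and $\Psi_d\to\Psi$ in probability.

Let $b>0$ be the maximum of $\|\Psi(z_1\otimes\cdots\otimes z_h)\|$ over unit vectors $z_l$. For even $K$, the rows have an analogous constant. After transposing if necessary, we assume that it is at most $b$. Put

$$\lambda(u)=b\,(2u\log d/h)^{h/2}.$$

For each fixed $0<u<h$, we claim that w.h.p.

$$\text{a fraction }d^{-u+o(1)}\text{ of the columns of }E\text{ have amplitude above }\lambda(u). \tag{18}$$

By the arithmetic–geometric mean inequality, such a column has $\sum_l\|g^l_{j_l}\|^2\ge(2u-o(1))\log d$. The chi-square tail bound and Markov's inequality give the upper estimate in (18). For even $K$, this estimate also holds for the rows.

For the lower estimate, fix $u<u'<h$ and maximizing vectors $z_l$. W.h.p., the $l$-th of these factors has $d^{1-u'/h+o(1)}$ rows within distance $1$ of $\sqrt{2u'\log d/h}\;z_l$. Their products give a fraction $d^{-u'+o(1)}$ of the columns, each of amplitude $(1+o(1))\lambda(u')>\lambda(u)$. Letting $u'$ decrease to $u$ proves (18).

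From now on, condition on the factors.

*Step 2: a feasible point.* Put $\lambda_1=\lambda(u_0-2\delta)$ and $\lambda_2=\lambda(u_0-\delta)$. By (18) and Lemma 6,

$$\Phi(\hat L)-\Phi(M)\le-(1-o(1))\,t\lambda_2^q/q. \tag{19}$$

*Step 3: a sharp operator norm bound.* Obtain $F$ from $E$ by setting to zero the columns of amplitude above $\lambda_1$. For even $K$, do the same with the rows. By (18) and $\|E\|_\infty\le\Lambda$,

$$|E-F|_2^2\le d^{-u_0+3\delta}. \tag{20}$$

We claim that w.h.p.

$$|Z(F)|_{\rm op}\le(1+o(1))\,\lambda_1/\sqrt\rho. \tag{21}$$

First consider a block of $Z(F)$ with $n'\le md^{-c'}$ columns, for a fixed $c'>0$. Its rows $\xi_i$ are independent. The matrix $\sum_i\mathbb E\,\xi_i\xi_i^\top$ is diagonal, with entries at most $\mu=m\lambda_1^2/\theta=D\lambda_1^2/\rho$.

W.h.p., each row of the block contains at most $2\theta n'+C\log d$ observed positions. In that case

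$$\|\xi_i\|^2\le\Lambda(n'/\theta+\theta^{-2})\le d^{-c''}\mu$$

for a fixed $c''>0$. Apply (T2) to the matrices $\xi_i\xi_i^\top\mathbf 1(\|\xi_i\|^2\le d^{-c''}\mu)$. It follows that the block obeys the bound in (21). For odd $K$ we have $n=m/d$, so this proves (21).

For even $K$, fix a small $\eta>0$. Call a row or column *large* if its amplitude in $E$ exceeds $\lambda(\eta)$, and *small* otherwise. At most a fraction $d^{-\eta/2}$ are large. This splits $Z(F)$ into four blocks.

- The small–large and large–small blocks obey the bound in (21), by the preceding argument and its transpose.
- The small–small block has norm at most $C\lambda(\eta)/\sqrt\rho$, by (6).
- The large–large block of $F$ has amplitudes at most $\Lambda d^{-\eta/4}$. By (6), the corresponding block of $Z(F)$ has norm $o(\rho^{-1/2})$.

The norm of a $2\times2$ block matrix is at most the larger off-diagonal norm plus the larger diagonal norm. The ratio $\lambda(\eta)/\lambda_1$ does not depend on $d$ and tends to zero with $\eta$. This proves (21).

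*Step 4: conclusion.* Let $y$ be the right side of (21), so that $y\to0$. By (17) and Theorem 3(b), $|\langle F,\Delta\rangle|\le y\tau+o(t)$. Inequality (9) then gives

$$\Phi(\hat L)-\Phi(M)\ge\langle E-F,\Delta\rangle-(1+o(1))\,t\lambda_1^q/q .$$

The ratio $\lambda_2/\lambda_1$ is a constant greater than one, and $\lambda_1\to\infty$. Comparison with (19) therefore gives $|\langle E-F,\Delta\rangle|\ge t$ for large $d$. By Cauchy–Schwarz and (20), $|\Delta|_2^2\ge t^2d^{u_0-3\delta}$. □

*Remark 3 (Location of the Error):* The last step uses only the entries of $\Delta$ on the rows and columns removed in Step 3. These form a polynomially small fraction of the matrix, yet they alone account for the lower bound.

*Remark 4 (Comparison With Gaussian Measurements):* In the setting of Theorem 4, entry sampling has a larger MSE than Gaussian measurements by a factor of at least $d^{-o(1)}\min\{\rho^{q/2},n\}$. For $p\ge2$, the random tensor attains the worst-case rate (2) up to a factor $d^{o(1)}$.

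## VII. CONCLUSION

Under the sampling conditions of Theorem 2, the worst-case noiseless error of the balanced spectral $(k,p)$-support estimator has order $\alpha^2\mathcal R$. The $1/N$ rate of [1] holds uniformly over spectra exactly when $p\le2$. When $k$ exceeds the rank, random Tucker tensors have an error polynomially larger than under Gaussian measurements.

These results concern orders of magnitude, so they do not exclude the constant-factor gains in the experiments of [1]. We have not determined the rate with noise, the rate for $p<2$ when $N/D$ exceeds a small multiple of $(R/k)^{1-2/q}$, or the factor $d^{o(1)}$ in Theorem 4.
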